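# The score of a diffusion model is normal to the data even when there is no manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stanczuk, Batzolis, Deveney and Schönlieb proved that the score of a diffusion model aligns with the normal direction when the data have a smooth positive density on a compact manifold. We determine what happens for an arbitrary distribution on $\mathbb R^d$, at the noised data points where a dimension estimator evaluates the score. The tangent space is replaced by the Alberti–Marchese decomposability bundle, of dimension $k$. Along almost every noising path with $k<d$, the tangential part of the score is negligible against the normal part in time average. The time-averaged cosine similarity with the normal direction is asymptotically $\sqrt{(d-\alpha)/(d-k)}$, where $\alpha$ is the local fractal dimension. Alignment therefore holds if and only if $\alpha=k$. We also give a necessary and sufficient condition for alignment without time averaging. Finally, we show that $k$ is exactly the number of eigenvalues of the score's second-moment matrix that vanish whichever Lipschitz feature is appended to the data.

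## 1 Introduction

Stanczuk et al. [22] estimate intrinsic dimension by evaluating the score at noisy copies of a data point and counting the small singular values of the resulting matrix. Their main theorem concerns a smooth density, bounded away from zero, on a compact submanifold. It says that at a fixed point near the manifold, the cosine similarity between the score and the direction to the manifold tends to one as the noise vanishes. As a corollary, the ratio of the tangential to the normal component tends to zero.

Two questions remain. The estimator queries points that approach the data as the noise decreases, so a limit at a fixed point does not describe what it sees. Moreover, data may have infinitely many intersecting pieces, irregular densities or fractal structure.

We answer both questions with no assumption on the distribution.

1. The tangential-to-normal ratio vanishes along almost every noising path started in the singular part of the distribution. The cosine similarity obeys an exact formula (Theorem 5.1).
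2. Without time averaging, alignment holds if and only if the optimal denoising loss converges to the mean tangent dimension (Theorem 5.3). This covers all countable mixtures of densities on $C^1$ manifolds (Corollary 5.4).
3. At least $k$ eigenvalues always vanish, and for every distribution this count becomes exact after appending one Lipschitz feature (Theorem 5.5).

## 2 Related Work

**Scores near manifolds.** The theorem of [22] has been refined to uniform expansions and to convergence of the denoiser's Jacobian [15, 17]. Later work treats the cut locus [3], manifolds with corners [7] and conical junctions [26]. At a fixed point with a unique nearest point in the support, Wan et al. [23] show under very weak assumptions that the denoiser converges to that nearest point. Their limit depends only on the support and does not cover moving query points.

The closest result on the estimator is by Martinez, Tang and Lin [19], who prove consistency of a score-based estimator on stratified spaces. They work with finitely many compact strata of positive reach, transversal intersections, and densities bounded above and below. Our results need none of these conditions.

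**Scalar notions of dimension.** Dimension has also been read from the Fokker–Planck equation [14, 16] and from the denoising loss [25]. The limit of that loss is the MMSE dimension of Wu and Verdú [24]. Guionnet and Shlyakhtenko [13] relate integrated Fisher information to an averaged fractal dimension. The trace formula in Theorem 5.1 is a pathwise form of their relation. These scalar results do not address the direction of the score.

**Tangent spaces of measures.** Defining tangent spaces through divergences goes back to Bouchitté, Buttazzo and Seppecher [6]. We use the bundle of Alberti and Marchese [1]; see also [4]. Tangent measures are translation invariant along it [4, 9], and Theorem 5.3(1) is a Gaussian counterpart of that fact. De Philippis and Rindler [11] proved that the bundle is a proper subspace on the singular part of a measure. Its dimension is also known to bound the dimension of the measure from below [2]. Our argument recovers these last two facts, which we do not claim as new.

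We use time reversal as in Föllmer [12]. Discrete martingale models of differentially constrained measures appear in [5]. The construction for Theorem 5.5 follows the idea of prescribing blow-ups transversally to the bundle, due to Marchese and Schioppa [18]. Lemma B.4 is a variant of approximation results in [1, 4, 10].

## 3 Background: Score-based diffusion models and tangent spaces

Let $\mu$ be any Borel probability measure on $\mathbb R^d$. Let $X\sim\mu$, and let $W$ be an independent Brownian motion. After a time change, the variance exploding process [21] is $X_t=X+W_t$. With $\gamma_t$ the density of $\mathcal N(0,tI)$, put

$$p_t=\mu*\gamma_t,\qquad s_t=\nabla\ln p_t,\qquad S_t=s_t(X_t).$$

For a finite signed or vector measure $\rho$, we write $d\rho/d\mu$ for the density of its $\mu$-absolutely continuous part.

**Definition 3.1.** A *flow* is a finite $\mathbb R^d$-valued measure $J$ whose distributional divergence is a finite measure. Choose a sequence $(\tau_i)$ that is $L^1(\mu)$-dense in $\{dJ/d\mu: J\text{ a flow}\}$. The *tangent space* of $\mu$ at $x$ and its dimension are

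$$V(x)=\operatorname{span}\{\tau_i(x):i\ge1\},\qquad k(x)=\dim V(x).$$

Let $T(x)$ and $N(x)$ be the orthogonal projections onto $V(x)$ and $V(x)^\perp$.

Every flow satisfies $dJ/d\mu\in V$ almost everywhere, since a subsequence of the $\tau_i$ converges to it almost everywhere. Thus $V$ is well defined up to null sets. It is the decomposability bundle of $\mu$ [1, Section 6].

We use one published property of $V$, and only for manifold data. If $E$ is a Borel subset of a $C^1$ submanifold $\mathcal M$ and $\mu|_E\ll\mathrm{vol}_{\mathcal M}$, then $V(x)=T_x\mathcal M$ for $\mu$-almost every $x\in E$ [1, Proposition 2.9].

The *local dimension at time $t$* is

$$\alpha_t(x)=\frac{\ln\mu(B(x,\sqrt t))}{\ln\sqrt t},$$

where balls are closed. We do not assume that it converges. When the argument is omitted, $V,T,N,k,\alpha_t$ are evaluated at $X$.

## 4 Proposed Method for Estimation of Intrinsic Dimension

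The estimator of [22] forms the matrix with columns $s_t(x+\sqrt t Z_i)$, for $K$ independent standard Gaussian vectors $Z_i$. It returns $d-i$, where the largest gap between consecutive singular values follows the $i$-th largest. Its population second-moment matrix is

$$G_t(x)=t\,\mathbb E\big[s_t(x+\sqrt tZ_1)\,s_t(x+\sqrt tZ_1)^\top\big].$$

We analyse that estimator, and also a variant that averages over noise levels along one path.

> **Algorithm 1.** Input: a data point $X$, a time $t\in(0,1)$ and a threshold $c\in(0,1)$.
>
> 1. Draw one noising path and form
> $$\Gamma_t=\frac1{\ln(1/t)}\int_t^1S_uS_u^\top\,du .$$
> 2. Let $\hat V$ be the span of the eigenvectors of $\Gamma_t$ with eigenvalue below $c$.
> 3. Output $\hat V$, $\hat k=\dim\hat V$ and $\hat\alpha=d-\operatorname{tr}\Gamma_t$.

## 5 Theoretical Analysis

If the data were spread uniformly over the plane $X+V$, the score at $X_t$ would be

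$$n_t=N(X-X_t)/t .$$

This vector points from $X_t$ to its projection on that plane. For the smooth manifolds of [22], the nearest-point projection $\pi$ satisfies $\pi(X_t)-X_t=t\,n_t+O(|W_t|^2)$. So $n_t$ extends their normal direction to all distributions.

For paths $a,b$, write $\langle a,b\rangle_t=\int_t^1a_u\cdot b_u\,du$ and $\|a\|_t^2=\langle a,a\rangle_t$. Scores have size about $u^{-1/2}$, so this weights logarithmic noise scales equally. Let $\|\cdot\|_*$ denote the nuclear norm. Up to a null event, $k<d$ exactly when $X$ lies in the Lebesgue-singular part of $\mu$; this is the result of [11], and is recovered in the proof.

**Theorem 5.1.** *For every probability measure $\mu$, the following hold almost surely as $t\to0$.*

1. *If $k<d$, then $\|TS\|_t/\|NS\|_t\to0$.*
2. *If $k<d$, then*
$$\frac{\langle n,S\rangle_t}{\|n\|_t\,\|S\|_t}=\sqrt{\frac{(d-\alpha_t)_+}{d-k}}+o(1).$$
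3. *In all cases, $T\Gamma_t\to0$, $\operatorname{tr}\Gamma_t=d-\alpha_t+o(1)$, and*
$$\|\Gamma_t-N\|_*=\alpha_t-k+o(1).$$

The two conclusions of [22] thus separate. The score always concentrates in the normal space. Whether it points back at the tangent plane depends on the excess dimension $\alpha_t-k$.

**Corollary 5.2.** *Almost surely:*

1. *On $\{k<d\}$, the cosine similarity in Theorem 5.1 tends to one if and only if $\alpha_t\to k$.*
2. *Algorithm 1 satisfies $\hat\alpha-\alpha_t\to0$. If $\limsup\alpha_t<k+1-c$, then $\hat k=k$ for all small $t$, and $\hat V\to V$.*

Since $c$ can be arbitrarily small, any excess below one is tolerated. Section 7 shows that an excess of one is not.

We next consider one noise level at a time. Put $Z=W_t/\sqrt t$. By Tweedie's formula, the optimal noise prediction and its loss are

$$U_t=\mathbb E[Z\mid X_t]=-\sqrt t\,S_t,\qquad m(t)=\mathbb E|Z-U_t|^2 .$$

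Let $\cos(a,b)$ be the cosine similarity of two vectors, taken to be zero if either vanishes.

**Theorem 5.3.** *For every probability measure $\mu$, as $t\to0$:*

1. *$\mathbb E|TU_t|^2\to0$. In particular, the $k$ smallest eigenvalues of $G_t(X)$ tend to zero in mean.*
2. *$t\,\mathbb E|S_t-n_t|^2=m(t)-\mathbb Ek+o(1)$.*
3. *$\cos(n_t,S_t)\to1$ in probability on $\{k<d\}$ if and only if $m(t)\to\mathbb Ek$.*

**Corollary 5.4.** *Let $\mu$ be a countable mixture of measures, each absolutely continuous on an embedded $C^1$ submanifold. The dimensions, densities and intersections are arbitrary. Then $\alpha_t\to k$ almost surely and $m(t)\to\mathbb Ek$, so both forms of alignment hold. For fixed $K\ge36d$, the largest-gap estimate $\hat k_{\rm gap}$ of [22] satisfies*

$$\limsup_{t\to0}\ \mathbb P\big(0<k<d,\ \hat k_{\rm gap}\ne k\big)\le2e^{-K/98}.$$

For a particular distribution, more than $k$ eigenvalues may vanish. The last theorem shows that the additional ones are never stable. For a Lipschitz function $f:\mathbb R^d\to\mathbb R$, form the matrix $G_t$ for the law of $(X,f(X))$ and evaluate it at $(X,f(X))$. Let $\lambda^f_1(t)\le\dots\le\lambda^f_{d+1}(t)$ be its eigenvalues, and put $\lambda_0^f=0$.

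**Theorem 5.5.** *Let $\mu$ be any probability measure, with tangent dimension $k=k(X)$.*

1. *For every Lipschitz $f$, $\lambda^f_k(t)\to0$ in probability as $t\to0$.*
2. *For every $\varepsilon>0$, there are an $\varepsilon$-Lipschitz $f$ and times $t_n\to0$ such that*
$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(\lambda^f_{k+1}(t_n)<c\big)=0 .$$

This characterizes the dimension of the decomposability bundle through score spectra alone. All proofs are in Appendix B.

## 6 Limitations

The results concern the exact score. If a learned score satisfies $\|\hat S-S\|_t^2\le\delta^2\ln(1/t)$, then by Cauchy–Schwarz $\Gamma_t$ changes by at most $2\delta\sqrt{\operatorname{tr}\Gamma_t}+\delta^2$ in nuclear norm. We do not study when training achieves this, or how to discretize the time integral.

The theorems give no rates and concern typical data points. They do not replace the expansions at corners and junctions in [7, 26]. The constant 36 is not optimized and exceeds the choice $K=4d$ in [22].

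## 7 Examples

Take $\mu=\mathrm{Unif}[0,1]\otimes\nu$ on $\mathbb R^2$, with $\nu$ singular. The measure $e_1\mu$ is a flow and $\mu$ is singular, so $V=\mathbb Re_1$ and $k=1$. Theorem 5.1 gives the following limits. The $b_j$ are independent bits, fair unless stated otherwise.

| $\nu$ is the law of | $\lim\alpha_t$ | limiting cosine | $\lim\Gamma_t$ |
|---|---|---|---|
| a constant | $1$ | $1$ | $\mathrm{diag}(0,1)$ |
| $\sum_j b_j2^{-j^2}$ | $1$ | $1$ | $\mathrm{diag}(0,1)$ |
| $\sum_j 2b_j3^{-j}$ | $1+\log_32$ | $\sqrt{1-\log_32}\approx0.61$ | $\mathrm{diag}(0,1-\log_32)$ |
| $\sum_j b_j2^{-j}$, with $\mathbb Eb_j=\frac12+\frac1{4\sqrt j}$ | $2$ | $0$ | $0$ |

In the second row alignment is perfect, although every $C^1$ curve has mass zero. In the fourth row $\nu$ is singular by Kakutani's theorem. There the tangential-to-normal ratio vanishes, yet the cosine tends to zero and Algorithm 1 eventually returns $\hat k=2$.

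## 8 Conclusions and further directions

Asymptotic normality of the score holds for every singular distribution. Alignment with the direction to the tangent plane is a stronger property, and its failure is measured exactly by the gap between local dimension and tangent dimension. Natural next steps are rates under quantitative hypotheses, and guarantees for scores learned from finitely many samples.

## Appendix A. Extended background on the reverse process

In martingale statements and Itô integrals, time runs from $t=1$ down to $0$. We use the completed filtrations

$$\mathcal F_t=\sigma(X_u:t\le u\le1),\qquad \mathcal F'_t=\mathcal F_t\vee\sigma(X).$$

Put $\zeta_t=-W_t/t$, so that $n_t=N\zeta_t$. The increments of $W$ after time $t$ are independent of $(X,X_t)$. Tweedie's formula therefore gives $S_t=\mathbb E[\zeta_t\mid\mathcal F_t]$. Define

$$\beta'_t=X_t-X_1-\int_t^1\zeta_u\,du,\qquad \beta_t=X_t-X_1-\int_t^1S_u\,du .$$

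By the Brownian bridge equation, $\beta'$ is an $\mathcal F'$-Brownian motion. Conditioning shows that $\beta$ is an $\mathcal F$-martingale, so it is an $\mathcal F$-Brownian motion by Lévy's characterization. No moments of $X$ are needed, because $X_t-X_1=W_t-W_1$. For smooth $F$, Itô's formula reads

$$F_t(X_t)=F_1(X_1)+\int_t^1\Big(-\partial_uF_u+s_u\cdot\nabla F_u+\tfrac12\Delta F_u\Big)(X_u)\,du+\int_t^1\nabla F_u(X_u)\cdot d\beta_u. \tag{1}$$

We use three standard almost sure facts about a continuous local martingale $M$ [20, Chapters IV–V]:

- It has a finite limit exactly when its quadratic variation $[M]$ stays bounded.
- If $[M]\to\infty$, then $M=o([M])$.
- If $M\ge0$, it has a finite limit.

Write $\ell=\ln(1/t)$. The process $r\mapsto e^{r/2}W_{e^{-r}}$ is a stationary Ornstein–Uhlenbeck process. The ergodic theorem gives

$$\frac1\ell\int_t^1\zeta_u\zeta_u^\top\,du\to I\quad\text{almost surely.} \tag{2}$$

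## Appendix B. Proofs

Let $\mathcal E_t=\|S\|_t^2$ and $\mathcal E_0=\lim_{t\to0}\mathcal E_t\in[0,\infty]$. We first control the tangential component and then deduce the results of Section 5.

**Theorem B.1.** *Almost surely on $\{\mathcal E_0=\infty\}$, we have $\|TS\|_t^2=o(\mathcal E_t)$. Moreover, $\mathbb E|TU_t|^2\to0$.*

### Illustrative simple case

Let $\mu=\mathcal N(0,1)\otimes\nu$ and $J=e_1\mu$. Then

$$e_1\cdot s_t(y)=\frac{(\operatorname{div}J)*\gamma_t}{p_t}(y)=-\frac{y_1}{1+t}.$$

This stays bounded along the path however irregular $\nu$ is. For a general flow, $e_1$ is replaced by the field $(J*\gamma_t)/p_t$, and the divergence of this field appears as an extra term. The field is a martingale along the path, and its quadratic variation controls the extra term.

### Preliminary lemmas

**Lemma B.2.** *For a finite signed measure $\rho$, let $h_t^\rho=(\rho*\gamma_t)/p_t$. Then:*

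1. *$h^\rho_t(X_t)\to(d\rho/d\mu)(X)$ almost surely.*
2. *$\int_0^1|\nabla h^\rho_t(X_t)|^2dt<\infty$ almost surely.*
3. *$\sqrt t\,\nabla h^\rho_t(X_t)\to0$ in probability.*

*Proof.* Write $h=h^\rho$. For the first two claims we may assume $\rho\ge0$. Both $p$ and $hp$ solve the heat equation, so $\partial_th=\frac12\Delta h+s\cdot\nabla h$. By (1), $h_t(X_t)$ is a nonnegative local martingale. It therefore converges and has finite quadratic variation. This proves claim 2.

To identify the limit, treat the two parts of the Lebesgue decomposition separately. If $\rho=g\mu$, then $h_t(X_t)=\mathbb E[g(X)\mid\mathcal F_t]$. This tends to $g(X)$, because $X=\lim X_t$ is measurable with respect to $\bigvee_t\mathcal F_t$.

If $\rho\perp\mu$, then for every continuous $\psi:\mathbb R^d\to[0,1]$,

$$\mathbb E\min(h_t(X_t),1)\le\int\psi\,(\rho*\gamma_t)+\int(1-\psi)\,p_t\ \longrightarrow\ \int\psi\,d\rho+\int(1-\psi)\,d\mu .$$

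By singularity, the right side can be made arbitrarily small. The limit of $h_t(X_t)$ is thus zero, which proves claim 1.

For claim 3, write

$$\sqrt t\,\nabla h_t(X_t)=q_t+U_t\,h_t(X_t),\qquad q_t=\frac{\sqrt t\,\nabla(\rho*\gamma_t)}{p_t}(X_t).$$

With $\|\rho\|$ the total variation, we have $\mathbb E|q_t|\le\sqrt d\,\|\rho\|$, $\mathbb E|h_t(X_t)|\le\|\rho\|$ and $\mathbb E|U_t|\le\sqrt d$. Hence

$$\mathbb E\,|\sqrt t\,\nabla h_t(X_t)|^{1/2}\le2d^{1/4}\|\rho\|^{1/2}.$$

The measures satisfying claim 3 therefore form a closed linear subspace, and two cases suffice.

If $\rho=g\mu$ with $g$ bounded and Lipschitz, then

$$\sqrt t\,\nabla h_t(X_t)=-\mathbb E\big[(Z-U_t)\,(g(X)-g(X_t))\mid X_t\big],$$

whose $L^1$ norm is $O(\sqrt t)$.

If $0\le\rho\perp\mu$, split the convolution defining $q_t$ at distance $R\sqrt t$. This bounds $|q_t|$ by $R\,h_t(X_t)$ plus a term of mean $\|\rho\|\,\mathbb E[|Z|\mathbf 1_{|Z|>R}]$. Since $h_t(X_t)\to0$, letting $t\to0$ and then $R\to\infty$ gives $q_t\to0$ in probability. Also $U_th_t(X_t)\to0$ in probability. ∎

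**Lemma B.3.** *For $x\in\operatorname{supp}\mu$, let*

$$D_t(x)=\frac{\int e^{-|x-y|^2/4t}\,d\mu(y)}{\mu(B(x,\sqrt t))}.$$

*Then $\mathbb E\sup_{t/4\le u\le t}D_u(X)\le c_d$, where $c_d$ depends only on $d$. For all $z$,*

$$e^{-(|z|+1)^2/2}\le\frac{(2\pi t)^{d/2}\,p_t(x+\sqrt tz)}{\mu(B(x,\sqrt t))}\le D_t(x)\,e^{|z|^2/2}. \tag{3}$$

*Almost surely,*

$$2\ln p_t(X_t)=(d-\alpha_t)\,\ell+O(\ln\ell). \tag{4}$$

*Proof.* Partition $\mathbb R^d$ into cubes $Q$ of diameter $\sqrt t/2$. If $x\in Q$ and $u\ge t/4$, then $\mu(B(x,\sqrt u))\ge\mu(Q)$. The expectation is therefore at most

$$\int\sum_Q\sup_{x\in Q}e^{-|x-y|^2/4t}\,d\mu(y)\le c_d .$$

For the lower bound in (3), restrict the convolution to $B(x,\sqrt t)$. For the upper bound, use $|x+\sqrt tz-y|^2\ge\frac12|x-y|^2-t|z|^2$.

Markov's inequality and Borel–Cantelli along $t=4^{-j}$ give $D_t(X)=O(\ell^2)$ almost surely. The law of the iterated logarithm gives $|W_t|^2/t=O(\ln\ell)$. Taking logarithms in (3) yields (4). ∎

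### Proof of Theorem B.1

Let $J$ be a flow. Put $\tau=dJ/d\mu$ and $v_t=(J*\gamma_t)/p_t$. Since $\operatorname{div}(p_tv_t)=(\operatorname{div}J)*\gamma_t$,

$$v_t\cdot s_t=h_t^{\operatorname{div}J}-\operatorname{div}v_t .$$

Apply Lemma B.2 to $\operatorname{div}J$ and to the components of $J$. Almost surely,

$$v_t(X_t)\to\tau(X),\qquad\int_0^1(v_t(X_t)\cdot S_t)^2\,dt<\infty .$$

Moreover, $v_t(X_t)\cdot U_t\to0$ in probability. It follows that

$$\int_t^1(\tau(X)\cdot S_u)^2du\le O(1)+2\int_t^1|\tau(X)-v_u(X_u)|^2\,|S_u|^2du,$$

which is $o(\mathcal E_t)$ when $\mathcal E_0=\infty$. Since $U_t$ is bounded in $L^4$, we also get $\tau(X)\cdot U_t\to0$ in probability.

Finitely many of the vectors $\tau_i(X)$ span $V(X)$. Hence there is a finite random integer $R$, depending only on $X$, such that $|Tw|\le R\sum_{i\le R}|\tau_i(X)\cdot w|$ for all $w$. This gives the first assertion, and shows that $TU_t\to0$ in probability. The $L^4$ bound upgrades this to convergence in $L^2$. ∎

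### Proof of Theorem 5.1

All statements in this proof hold almost surely.

**Step 1: the total energy.** Since $\partial_t\ln p=\frac12(\Delta\ln p+|s|^2)$, formula (1) gives

$$\ln p_t(X_t)=\ln p_1(X_1)+\tfrac12\mathcal E_t+M_t,\qquad[M]_t=\mathcal E_t .$$

If $\mathcal E_0<\infty$, then $\ln p_t(X_t)$ has a finite limit. Otherwise $2\ln p_t(X_t)=(1+o(1))\,\mathcal E_t\to\infty$. The bound $p_t\le(2\pi t)^{-d/2}$ shows that $\mathcal E_t=O(\ell)$. In both cases (4) now gives

$$\operatorname{tr}\Gamma_t=\mathcal E_t/\ell=d-\alpha_t+o(1). \tag{5}$$

**Step 2: the energy is infinite exactly when $k<d$.** Let $A$ be a Lebesgue-null Borel set carrying the singular part of $\mu$. Take $\rho=\gamma_1\,dx$ in Lemma B.2. The limit of $\gamma_{1+t}(X_t)/p_t(X_t)$ is zero if $X\in A$ and positive otherwise. By Step 1, $\mathcal E_0=\infty$ exactly when $X\in A$.

If $X\notin A$, the flows $e_1\rho,\dots,e_d\rho$ show that $k=d$. If $X\in A$, Theorem B.1 gives $\|TS\|_t=o(\|S\|_t)$, which forces $T\ne I$. Thus $\{k<d\}=\{X\in A\}=\{\mathcal E_0=\infty\}$, and assertion 1 follows.

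**Step 3: the cross term.** We have $\beta_t-\beta'_t=\int_t^1(\zeta_u-S_u)\,du$. The process $S$ is continuous and adapted to both filtrations. Passing to the limit in Riemann sums gives

$$\int_t^1S_u(\zeta_u-S_u)^\top du=\int_t^1S_u\,d\beta_u^\top-\int_t^1S_u\,d\beta_u'^\top. \tag{6}$$

Each entry of either stochastic integral is a local martingale in its own filtration, with quadratic variation at most $\mathcal E_t$. So (6) is $O(1)$ if $\mathcal E_0<\infty$, and $o(\mathcal E_t)$ otherwise. In particular it is $o(\ell)$.

**Step 4: the cosine.** Suppose $k<d$. By (2), (6), Theorem B.1 and Cauchy–Schwarz,

$$\langle n,S\rangle_t=\langle\zeta,S\rangle_t-\langle\zeta,TS\rangle_t=(1+o(1))\,\mathcal E_t+o\big(\sqrt{\ell\,\mathcal E_t}\big).$$

Also $\|n\|_t^2=(d-k+o(1))\,\ell$ by (2). The cosine is therefore $\sqrt{\mathcal E_t/((d-k)\ell)}+o(1)$. Together with (5), this proves assertion 2.

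**Step 5: the matrix.** In all cases $\|TS\|_t^2=o(\ell)$ and $\mathcal E_t=O(\ell)$. Hence $T\Gamma_t\to0$ and $\Gamma_t=N\Gamma_tN+o(1)$. By (2) and (6),

$$R_t:=\frac1\ell\int_t^1(\zeta_u-S_u)(\zeta_u-S_u)^\top du=I-\Gamma_t+o(1).$$

Thus $N-\Gamma_t=NR_tN+o(1)$. The matrix $NR_tN$ is positive semidefinite, so its nuclear norm equals its trace. Using (5),

$$\|N-\Gamma_t\|_*=\operatorname{tr}(N-\Gamma_t)+o(1)=\alpha_t-k+o(1).\qquad∎$$

### Proof of Corollary 5.2

The first assertion and the claim about $\hat\alpha$ are immediate from Theorem 5.1. The matrix $N\Gamma_tN$ vanishes on $V$. By Theorem 5.1(3), its eigenvalues on $V^\perp$ are at least $1-(\alpha_t-k)-o(1)$. Under the hypothesis, they eventually exceed $c$ by a fixed margin. Since $\Gamma_t-N\Gamma_tN\to0$, Weyl's inequality gives $\hat k=k$ for small $t$. For a unit vector $v\in V$, we have $\operatorname{dist}(v,\hat V)^2\le v^\top\Gamma_tv/c\to0$. Hence $\hat V\to V$. ∎

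### Proof of Theorem 5.3

We have $\mathbb E\operatorname{tr}(TG_t(X)T)=\mathbb E|TU_t|^2$. Assertion 1 follows from Theorem B.1 and the min–max principle.

Next, $Z-U_t=TZ+(NZ-U_t)$, and $Z$ is independent of $X$. Therefore

$$m(t)=\mathbb Ek+\mathbb E|NZ-U_t|^2-2\,\mathbb E[TZ\cdot TU_t].$$

The last term tends to zero, and $NZ-U_t=\sqrt t\,(S_t-n_t)$. This proves assertion 2.

If $m(t)\to\mathbb Ek$, then $U_t-NZ\to0$ in $L^2$. The law of $(X,NZ)$ does not depend on $t$, and $NZ\neq0$ almost surely on $\{k<d\}$. So the cosine tends to one in probability on that event.

For the converse, let $X'$ be a conditionally independent copy of $X$ given $X_t$. Put

$$Z'=\frac{X_t-X'}{\sqrt t},\qquad Y=Z'-Z=\frac{X-X'}{\sqrt t}.$$

The pair $(X',Z')$ has the law of $(X,Z)$, so $Y$ is bounded in $L^4$. Both $X$ and $X'$ have law $\mu$, and $X-X'\to0$ in probability. Lusin's theorem then gives

$$g(X)-g(X')\to0\ \text{ in probability, for every Borel function }g. \tag{7}$$

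Furthermore, $N(U_t-Z)=\mathbb E[NY\mid X,X_t]$. By assertions 1 and 2 and the $L^4$ bound,

$$NY\to0\text{ in probability}\quad\Longrightarrow\quad m(t)\to\mathbb Ek. \tag{8}$$

Assume now that the cosine tends to one. By (7), $\mathbb P(k(X)\ne k(X'))\to0$. On $\{k<d\}$, the angles that $NZ$ and $N(X')Z'$ make with $U_t$ therefore both tend to zero in probability. Applying (7) to the entries of $N$ gives

$$\mathbb P(NZ\cdot NZ'<-\delta)\to0\quad\text{for every }\delta>0. \tag{9}$$

Suppose that $NY$ does not tend to zero in probability. Both $Y$ and $D_t(X)$ are bounded in probability. So there are $0<\eta<R$ such that the event

$$A_t=\{|NY|>\eta,\ |Y|\le R,\ D_t(X)\le R\}$$

has probability bounded below along a sequence $t\to0$. This event depends only on $(X,X')$. Given $(X,X')$, the density of $Z$ is proportional to

$$\gamma_1(z)\,\gamma_1(z+Y)\,\frac{\mu(B(X,\sqrt t))}{(2\pi t)^{d/2}\,p_t(X+\sqrt tz)}.$$

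On $A_t$, the lower bound in (3) bounds the integral of this expression from above. The upper bound in (3) bounds the expression from below on $\{|z|\le R\}$. Both bounds depend only on $R$ and $d$. The event $|Z+Y/2|<\eta/4$ therefore has conditional probability bounded below on $A_t$. When both events occur,

$$NZ\cdot NZ'=|N(Z+Y/2)|^2-\tfrac14|NY|^2<-\eta^2/8 .$$

This contradicts (9), and (8) completes the proof. ∎

### Proof of Corollary 5.4

Let $\mathcal M_j$ be the manifolds. Obtain $E_j$ from $\mathcal M_j$ by removing all the manifolds of smaller dimension and all earlier ones of the same dimension. The $E_j$ are disjoint, carry all the mass, and satisfy $\mu|_{E_j}\ll\mathrm{vol}_{\mathcal M_j}$. Hence $V(x)=T_x\mathcal M_j$ almost everywhere on $E_j$. By the differentiation theorem for measures, $\mu(B(x,r))/r^{\dim\mathcal M_j}$ has a positive finite limit almost everywhere on $E_j$. Thus $\alpha_t\to k$.

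Apply (7) to the index $j$. With probability tending to one, $X$ and $X'$ lie in the same $E_j$. For almost every $x\in E_j$, we have $|N(x)(x'-x)|=o(|x'-x|)$ as $x'\to x$ within $\mathcal M_j$. Since $Y$ is bounded in probability, $NY\to0$ in probability. By (8), $m(t)\to\mathbb Ek$.

By Theorem 5.3(2), the score matrix multiplied by $-\sqrt t$ differs from $N[Z_1,\dots,Z_K]$ by a matrix that tends to zero in probability. For a standard Gaussian $r\times K$ matrix with $r\le K$, all $r$ singular values lie within $\sqrt r+u$ of $\sqrt K$ with probability at least $1-2e^{-u^2/2}$ [8, Theorem II.13].

Condition on $X$, and take $r=d-k$ and $u=\sqrt K/7$. With probability at least $1-2e^{-K/98}$, the nonzero singular values of $N[Z_1,\dots,Z_K]$ lie in $[\frac{29}{42}\sqrt K,\frac{55}{42}\sqrt K]$. The gap after index $d-k$ is then at least $\frac{29}{42}\sqrt K$, and every other gap is at most $\frac{26}{42}\sqrt K$. A vanishing perturbation preserves this order. ∎

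### Proof of Theorem 5.5

In this subsection, $T$ and $N$ are functions of $x$. Write $F(x)=(x,f(x))$ and $\tilde\mu=F_\#\mu$.

**Assertion 1.** Choose smooth $f_n\to f$ uniformly, with uniformly bounded gradients, and put $F_n(x)=(x,f_n(x))$. Let $J$ be a flow. The $\mathbb R^{d+1}$-valued measures $(F_n)_\#(J,\nabla f_n\cdot J)$ have bounded mass. By the chain rule, their divergences are $(F_n)_\#\operatorname{div}J$. A weak-* limit point is thus a flow whose first $d$ components are $F_\#J$.

The map $F$ is a homeomorphism onto its image. So the density of these components with respect to $\tilde\mu$ equals $(dJ/d\mu)(x)$ at $F(x)$. The projection to $\mathbb R^d$ of the tangent space of $\tilde\mu$ at $F(x)$ therefore contains $V(x)$, and that tangent space has dimension at least $k(x)$. Now apply Theorem 5.3(1) to $\tilde\mu$.

**Assertion 2.** We first show that the normal part of a gradient can be removed by a uniformly small change of the function.

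**Lemma B.4.** *Let $L,\delta>0$, and let $f\in C_c^\infty$ satisfy $|\nabla f|\le L$. Then there is $g\in C_c^\infty$ with*

$$|\nabla g|\le L,\qquad\|g-f\|_\infty\le\delta,\qquad\|\nabla g-T\nabla f\|_{L^1(\mu)}\le\delta .$$

*Proof.* Suppose not. In $C_0(\mathbb R^d)\times L^1(\mu;\mathbb R^d)$, separate $(f,T\nabla f)$ from the convex set of pairs $(g,\nabla g)$ with $g\in C_c^\infty$ and $|\nabla g|\le L$. We obtain a finite signed measure $\omega$, a bounded field $b$ and a number $c\ge0$ such that, for all such $g$,

$$\Lambda(g):=\int g\,d\omega+\int b\cdot\nabla g\,d\mu\ \le\ c\ <\ \int f\,d\omega+\int b\cdot T\nabla f\,d\mu. \tag{10}$$

By scaling, $|\Lambda(g)|\le(c/L)\|\nabla g\|_\infty$ on $C_c^\infty$. The Hahn–Banach and Riesz theorems give a vector measure $H$ with $\|H\|\le c/L$ and $\Lambda(g)=\int\nabla g\cdot dH$. Then $H-b\mu$ is a flow, with divergence $-\omega$.

Write $H=h\mu+H^\perp$ with $H^\perp\perp\mu$. Then $h-b\in V$, so $Nh=Nb$ almost everywhere. The right side of (10) equals

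$$\Lambda(f)-\int h\cdot N\nabla f\,d\mu=\int h\cdot T\nabla f\,d\mu+\int\nabla f\cdot dH^\perp\le L\|H\|\le c .$$

This is a contradiction. ∎

**Step 1: construction of $f$.** We may assume $\varepsilon\le1$. Let

$$\phi(z)=\sum_{j=1}^d3^{-j}\cos z_j .$$

Then $|\phi|\le1$ and $|\nabla\phi|\le1$. Moreover, $\phi$ is not constant on any line. Indeed, if $j$ is the first index with $w_j\ne0$, the coefficient of $e^{irw_j}$ in $r\mapsto\phi(z+rw)$ has modulus at least $\frac12(3^{-j}-\sum_{l>j}3^{-l})>0$.

Put $\delta_n=2^{-n}$, $L_n=\varepsilon n/(n+1)$, $f_1=0$ and $\sigma_0=1$. Suppose that $\sigma_{n-1}\in(0,1]$ and $f_n\in C_c^\infty$ with $|\nabla f_n|\le L_n$ are given. Apply Lemma B.4 to $f_n$, with $L=L_n$ and $\delta=\delta_n\sigma_{n-1}$, to obtain $g_n$. The smooth function

$$a_n=\tfrac12\big(L_n^2-|\nabla g_n|^2\big)$$

satisfies $0\le a_n\le L_n-|\nabla g_n|$.

Choose finitely many disjoint compact sets $C_{n,i}$ of total mass at least $1-\delta_n$, and orthogonal projections $N_{n,i}$, such that $\|N(x)-N_{n,i}\|_{\rm op}\le\delta_n$ on $C_{n,i}$. Choose smooth cutoffs $0\le\chi_{n,i}\le1$ with disjoint compact supports, equal to one near $C_{n,i}$. Define

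$$f_{n+1}(x)=g_n(x)+\sigma_n\,a_n(x)\sum_i\chi_{n,i}(x)\,\phi(N_{n,i}x/\sigma_n).$$

As $\sigma_n\to0$, uniformly in $x$,

$$\nabla f_{n+1}=\nabla g_n+a_n\sum_i\chi_{n,i}\,N_{n,i}\nabla\phi(N_{n,i}x/\sigma_n)+O(\sigma_n).$$

Also $\|T(x)N_{n,i}\|_{\rm op}\le\delta_n$ on $C_{n,i}$. We can therefore choose $\sigma_n\le\delta_n\sigma_{n-1}$ so small that

$$|\nabla f_{n+1}|\le L_{n+1},\qquad\|f_{n+1}-f_n\|_\infty\le2\delta_n\sigma_{n-1},\qquad\|T\nabla f_{n+1}-T\nabla f_n\|_{L^1(\mu)}\le4\delta_n. \tag{11}$$

We can also require, for $x\in C_{n,i}$, $|z|\le n$ and $\theta=N_{n,i}x/\sigma_n$, that

$$\left|\frac{f_{n+1}(x+\sigma_nz)-f_{n+1}(x)}{\sigma_n}-\nabla g_n(x)\cdot z-a_n(x)\big(\phi(\theta+N_{n,i}z)-\phi(\theta)\big)\right|\le\delta_n. \tag{12}$$

By (11), $f_n$ converges uniformly to an $\varepsilon$-Lipschitz function $f$, with $\|f-f_{n+1}\|_\infty\le2\delta_n\sigma_n$. So (12) holds for $f$ with error $5\delta_n$. Set $t_n=\sigma_n^2$.

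**Step 2: the amplitudes do not vanish.** By (11), $T\nabla f_n$ converges in $L^1(\mu)$ to a field $\xi$, with error at most $8\delta_n$. Since $|T\nabla f_n|\le L_n$,

$$\mu(|\xi|\ge\varepsilon)\le\frac{8\delta_n}{\varepsilon-L_n}\to0 .$$

Also $\nabla g_n\to\xi$ in $L^1(\mu)$. Hence $a_n$ converges in measure to $\frac12(\varepsilon^2-|\xi|^2)$, which is positive almost everywhere.

**Step 3: no further eigenvalue vanishes.** Suppose assertion 2 fails for this $f$. Then along a subsequence there are $c_n\to0$ such that $\mathbb P(\lambda^f_{k+1}(t_n)<c_n)$ is bounded below. Let $\tilde D$ be the quantity in Lemma B.3 for $\tilde\mu$. By that lemma and Step 2, there are $R<\infty$ and, for large $n$ in the subsequence, points $x_n\in C_{n,i_n}$ such that

$$a_n(x_n)\ge1/R,\qquad\tilde D_{t_n}(F(x_n))\le R,\qquad\lambda^f_{k(x_n)+1}(t_n)<c_n\ \text{ at }F(x_n).$$

Let $\mu_n$ be the image of $\tilde\mu$ under $y\mapsto(y-F(x_n))/\sigma_n$, normalized so that the closed unit ball has mass one. Then $\int e^{-|y|^2/4}d\mu_n\le R$. Passing to a further subsequence, we may assume the following.

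- The measures $\mu_n$ converge vaguely to a measure $\mu_*\ne0$.
- The dimension $k(x_n)=\kappa$ is constant, and $N_{n,i_n}\to N_*$, a projection of rank $d-\kappa$.
- We have $\nabla g_n(x_n)\to\xi_*$, $a_n(x_n)\to a_*>0$, and $N_{n,i_n}x_n/\sigma_n\to\theta_*$ modulo $2\pi\mathbb Z^d$.
- The spans of the lowest $\kappa+1$ eigenvectors converge to a subspace $P\subset\mathbb R^{d+1}$ of dimension $\kappa+1$.

By (12), $\mu_*$ is supported on the graph of

$$\psi(z)=\xi_*\cdot z+a_*\big(\phi(\theta_*+N_*z)-\phi(\theta_*)\big).$$

The bound $\int e^{-|y|^2/4}d\mu_n\le R$ controls the tails. So $\mu_n*\gamma_1$ and its gradient converge pointwise to those of $\mu_**\gamma_1>0$. The matrix whose eigenvalues we are considering is

$$\int\nabla\ln(\mu_n*\gamma_1)\,\nabla\ln(\mu_n*\gamma_1)^\top\,\gamma_1\,dy .$$

Fatou's lemma gives $\partial_v(\mu_**\gamma_1)=0$ for every $v\in P$. The function $(\mu_**\gamma_1)/\gamma_1$ is the Laplace transform of $e^{-|y|^2/2}\mu_*$, so the convolution determines the measure. Thus $\mu_*$ is invariant under translations in $P$.

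Take $(z_0,\psi(z_0))\in\operatorname{supp}\mu_*$ and $(w,b)\in P$. Then $\psi(z_0+rw)=\psi(z_0)+rb$ for all real $r$. The function $r\mapsto\phi(\theta_*+N_*z_0+rN_*w)$ is therefore affine. It is bounded, so it is constant. This forces $N_*w=0$ and $b=\xi_*\cdot w$. Hence $\dim P\le\kappa$, a contradiction. ∎
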